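# The complexity of input uncertainty propagation by Gaussian moment matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Split&Merge methods estimate the output distribution of a trained network from the mean and variance of its output under many Gaussian inputs. We determine how many such moments are needed when the network is a scalar-valued Lipschitz black box and the error is measured in Wasserstein distance. For every input covariance, the number of digits that a deterministic method must read is given, up to polynomial changes and a constant factor in the accuracy, by an explicit count of lattice points. For white noise in dimension $d$, unit Lipschitz constant and small fixed accuracy $\varepsilon$, this number is $d^{\Theta(1/\varepsilon^2)}$. The upper bound is attained by a Split&Merge algorithm that keeps $O(1/\varepsilon)$ components after each merge. In contrast, a mixture that stays close to the input distribution, as existing certificates require, needs exponentially many components in the worst case. Finally, as the rank of the noise grows, moments of inverse polynomial precision do not let even a randomized method improve on the Monte Carlo exponent $1/2$.

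## 1. Introduction

The input of a trained neural network often comes from a noisy sensor. The prediction is then a random variable, and a prediction interval requires its whole distribution. Monte Carlo (MC) sampling estimates this distribution at a rate close to $N^{-1/2}$ from $N$ forward passes, with a guarantee that holds in probability. Moment matching methods are meant to be cheaper and to come with deterministic error bounds.

The most flexible of these methods is Split&Merge, which goes back to Gaussian sum filtering (Sorenson & Alspach, 1971). It replaces the input Gaussian by narrower ones, computes the output mean and variance under each, and returns the resulting Gaussian mixture. Monchot et al. (2023) apply it to a whole network, seen as a Lipschitz black box, and bound its Wasserstein error. Their analysis takes the moments as exact and does not bound the cost. Their algorithm omits the merging step.

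Suppose that the moments are indeed available. Can two moments deliver the whole distribution at a cost polynomial in the input dimension? Can they beat MC? We answer both questions for scalar Lipschitz outputs, in the worst case, counting calls to the moment routine.

- **Two moments suffice.** With a suitable merge, a deterministic Split&Merge algorithm needs polynomially many calls in the dimension, at every fixed relative accuracy (Theorem 3.1).
- **This cost is optimal up to a polynomial**, for every covariance, among deterministic methods that read finitely many digits (Theorem 3.2).
- **The mixture must be allowed to leave the input distribution.** Otherwise white noise requires exponentially many components (Proposition 3.4).
- **The MC exponent cannot be improved in high rank.** With noise of rank $r\ge 4A$ and moments of precision $N^{-A}$, no randomized method has an exponent above $1/2+6\sqrt{A/r}$ (Theorem 3.5).

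## 2. Related Work: Guarantees for uncertainty propagation

**Propagation of two moments.** Gaussian moments can be propagated through one layer analytically (Wright et al., 2024; Kuang & Lin, 2026; Thompson & McCrory, 2026). Wu et al. (2026) propagate cumulants and estimate the mean of wide random networks more efficiently than by sampling. These works compute moments. We ask what can be deduced from them.

**Propagation with a Wasserstein certificate.** Monchot et al. (2023) use Gaussian splitting, Adams et al. (2024) use mixtures for stochastic networks, and Figueiredo et al. (2025) use quantization. These certificates control the error made on the input of the map being propagated. For a general Lipschitz map this has an exponential cost in the dimension. The same holds for any deterministic method based on point evaluations, even for the mean (Creutzig et al., 2009).

**Approximation and complexity.** Truncating the Hermite expansion of a Lipschitz function is classical. Adcock et al. (2024) study it for general covariances, together with lower bounds for recovering the function from linear measurements. Lattice counts like ours appear in Hsu et al. (2021). Those lower bounds do not apply here, because a distribution carries much less information than a function and the variance is not a linear measurement. Adaptive nonlinear measurements can be exponentially more powerful than linear ones (Krieg et al., 2024). To our knowledge, the complexity of propagation from Gaussian moments had not been determined.

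Several of our tools are borrowed. The merge is a recombination step (Litterer & Lyons, 2012), guided by a pessimistic estimator (Raghavan, 1988). Lemma A.1 uses Maurey's sampling argument (Pisier, 1981). Theorem 3.5 combines the random bumps of Bakhvalov (1959) with moment-matched alternatives, as in statistical query lower bounds (Diakonikolas et al., 2017). The main new argument is the proof of Theorem 3.2.

## 3. Proposed Method

Section 3.1 defines the model, Section 3.2 the algorithm, and Section 3.3 states the guarantees.

### 3.1. Framework

Let $X\sim\mathcal N(\mu,\Sigma)$. After a translation, a rotation and a restriction to the support, we take $X=(\sqrt{\lambda_j}\,\xi_j)_{j\le d}$, where $\lambda_1\ge\dots\ge\lambda_d>0$ and $\xi$ has the standard Gaussian law $\gamma$. Let $f:\mathbb R^d\to\mathbb R$ be $L$-Lipschitz, for instance one logit of a network. Write $F(\xi)=f(X)$, let $P_Y$ be its law, and set $\sigma=L\sqrt{\lambda_1}$. The goal is a distribution within $\varepsilon$ of $P_Y$ in the 2-Wasserstein distance $W_2$.

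A **moment query with $b$ digits** is a Gaussian distribution $G$ on $\mathbb R^d$, possibly degenerate. The answer gives the mean of $f$ under $G$ within $2^{-b}\varepsilon$ and its variance within $2^{-b}\varepsilon^2$. A forward pass is the case where $G$ is a point mass. An algorithm knows $\Sigma$, $L$ and $\varepsilon$, chooses its queries adaptively, and must succeed for all admissible answers.

The relevant lattice count is

$$
\mathcal A(\varepsilon)=\Big\{\alpha\in\mathbb N^d:\ \sum_j\frac{\alpha_j}{\lambda_j}\le\frac{L^2}{\varepsilon^2}\Big\},\qquad D(\varepsilon)=|\mathcal A(\varepsilon)|,
$$

where $\mathbb N$ includes $0$. We write $H_\alpha$ for the orthonormal Hermite polynomials and $F_\alpha=\mathbb E[FH_\alpha]$. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

### 3.2. Split&Merge with recombination

For $y\in\mathbb R^j$, let $\gamma_y$ be the Gaussian law of $\xi$ given that its first $j$ coordinates equal $y$. These are our mixture components. Let $r$ be the number of eigenvalues with $\lambda_j\ge\varepsilon^2/L^2$.

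The algorithm builds a polynomial $p$ close to $F$, and a rounding map $Q$ onto a grid of $2T-1$ output values, where $T=\lceil\sigma/\varepsilon\rceil$. Each component has a residual and a vector of $2T$ statistics:

$$
\rho(y)=\|F-p\|_{L^2(\gamma_y)},\qquad
S(y)=\Big(\big(\gamma_y\{Q(p)=t\}\big)_{t\in\text{grid}},\ \|p-Q(p)\|^2_{L^2(\gamma_y)}\Big).
$$

The vector $S(y)$ is determined by $p$. The residual $\rho(y)$ can be estimated from moment queries, and this is where the variance is used.

**Algorithm 1**

1. **Surrogate:** Estimate $F_\alpha$ for $\alpha\in\mathcal A(\varepsilon)$ and form $p$.
2. **Initialization:** Start from the single component $\gamma$. Repeat steps 3–5 for $j=1,\dots,r$.
3. **Splitting:** Split each component along coordinate $j$, preserving the average of $S$.
4. **Criterion estimation:** Compute an estimate $\tilde\rho$ of $\rho$ on each new component.
5. **Merging:** Keep at most $2T+1$ components, with new nonnegative weights that preserve the averages of $S$ and $\tilde\rho^2$.
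6. **Output estimation:** Return $\sum_iw_i\,\mathcal N(m_i,v_i)$, where $(m_i,v_i)$ is the answer to the query $\gamma_{y_i}$.

Appendix A.1 gives the details. Step 1 already determines $P_Y$ to accuracy $2\varepsilon$. The other steps realize the estimate as a small positive mixture of propagated Gaussians. Unlike the usual merge, step 5 discards and reweights components and does not fuse them.

### 3.3. Theoretical guarantees

**Theorem 3.1.** *There is a universal $C$ such that the following holds for all $\Sigma$, $L$ and $\varepsilon$. Put $D=D(\varepsilon/C)$. Algorithm 1, run at accuracy $\varepsilon/C$, is deterministic and makes at most $(2D)^C$ moment queries with at most $C\log(2D)$ digits each. It keeps at most $C(1+\sigma/\varepsilon)$ components after each merge. For every $L$-Lipschitz $f$, its output is within $\varepsilon$ of $P_Y$ in $W_2$.*

The proof is given in Appendix A.1. No other use of the moments does better by more than a polynomial.

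**Theorem 3.2.** *Let $N,b\ge1$. Suppose that a deterministic algorithm makes at most $N$ moment queries with $b$ digits, and returns a distribution within $\varepsilon$ of $P_Y$ in $W_2$ for every $L$-Lipschitz $f$. Then*

$$
Nb\ \ge\ c\,D(C\varepsilon)^{1/36}.
$$

*This remains true if the algorithm may query arbitrary probability distributions.*

The proof is given in Appendix A.2. The precision enters only through the number of digits, so the bound is still meaningful when the moments are exponentially accurate.

For white noise, the running time can also be made polynomial.

**Corollary 3.3.** *Let $\Sigma=I_d$ and fix $\varepsilon/L$. Given moment queries, a distribution within $\varepsilon$ of $P_Y$ can be computed deterministically in time polynomial in $d$. For $L$-Lipschitz ReLU networks with one hidden layer, no oracle is needed and the time is polynomial in the size of the network.*

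The proof is given in Appendix A.3.

The certificate of Monchot et al. (2023, Proposition 3.3) contains a bound on the distance between the input law and the split mixture. Keeping that distance small is exponentially costly, whatever splitting rule is used.

**Proposition 3.4.** *There is $c>0$ with the following property. Let $d\ge1/c$, $\Sigma=I_d$ and $f(x)=(|x|-\sqrt d)_+$. If a mixture of at most $e^{cd}$ Gaussians is within $c$ of $\gamma$ in $W_2$, then its propagation by exact moment matching is at distance at least $c$ from $P_Y$.*

The proof is given in Appendix A.4.

We finally allow randomization. By Gaussian isoperimetry, $P_Y$ is a $\sigma$-Lipschitz image of $\mathcal N(0,1)$. MC therefore has expected error $O(\sigma\sqrt{\log\log N/N})$ (Bobkov & Ledoux, 2019).

**Theorem 3.5.** *Let $A\ge1$ and let $r$ be an integer with $4A\le r\le d$. Suppose that means are returned within $N^{-A}L\sqrt{\lambda_r}$ and variances within $N^{-A}L^2\lambda_r$. For every randomized algorithm making $N$ Gaussian moment queries, there are an $L$-Lipschitz $f$ and admissible answers for which its output $\hat P$ satisfies*

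$$
\mathbb E\,W_2(P_Y,\hat P)\ \ge\ c_{A,r}\,L\sqrt{\lambda_r}\;N^{-\frac12-6\sqrt{A/r}},
$$

*where $c_{A,r}>0$ depends only on $A$ and $r$.*

The proof is given in Appendix A.5.

## 4. Application to noise models

We take $L=1$ and $\varepsilon$ small. By Theorems 3.1 and 3.2, it suffices to estimate $\log D(\varepsilon)$.

**White noise.** Here $D(\varepsilon)=\binom{d+k}{k}$ with $k=\lfloor\varepsilon^{-2}\rfloor$. For $d\ge\varepsilon^{-4}$, the optimal number of digits is $d^{\Theta(1/\varepsilon^2)}$.

**Correlated noise.** Let $\lambda_j=j^{-a}$ with $a>0$, and put $t=\varepsilon^{-2}$. For every $\beta>0$,

$$
D(\varepsilon)\le e^{\beta t}\prod_j(1-e^{-\beta j^a})^{-1}\le\exp(\beta t+C_a\beta^{-1/a}).
$$

Also, $\mathcal A(\varepsilon)$ contains $\{0,1\}^J$ for $J=\lfloor t^{1/(a+1)}\rfloor$, provided $d\ge J$. The optimal number of digits is therefore $\exp\Theta_a(\varepsilon^{-2/(a+1)})$, however large $d$ is. Deterministic point evaluation is governed by quantization (Creutzig et al., 2009). As $d\to\infty$, it costs $\exp\Theta_a(\varepsilon^{-2/(a-1)})$ for $a>1$, and its cost is unbounded for $a\le1$.

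## 5. Limitations

The results concern scalar outputs and, except for Corollary 3.3, count queries and not arithmetic operations. The polynomial exponents are not optimized, and we do not propose Algorithm 1 as a practical replacement for MC. For deep networks, neither unscented nor layer-wise propagation is guaranteed to supply the precision it needs.

The lower bounds range over all Lipschitz functions. They do not exclude faster methods that use the weights or a bound on the size of the network. Theorem 3.2 does not cover answers with infinitely many digits, and Theorem 3.5 does not identify the exact exponent at a fixed rank.

## 6. Conclusion

For scalar Lipschitz black boxes, accurate Gaussian moments remove the exponential dependence on the dimension from deterministic propagation. The remaining cost is polynomially equivalent to a lattice count determined by the noise spectrum. Split&Merge attains this cost when its merge preserves output statistics and gives up approximating the input. In high rank, moments of inverse polynomial precision do not improve the worst-case MC exponent.

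## References

Adams, S., Patanè, A., Lahijanian, M., and Laurenti, L. Finite neural networks as mixtures of Gaussian processes. arXiv:2407.18707, 2024.

Adcock, B., Griebel, M., and Maier, G. The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv preprint, 2024.

Bakhvalov, N. S. On the approximate calculation of multiple integrals. *Vestnik MGU*, 1959.

Bayer, C. and Teichmann, J. The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.*, 2006.

Bobkov, S. and Ledoux, M. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.*, 2019.

Carbery, A. and Wright, J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

Creutzig, J., Dereich, S., Müller-Gronbach, T., and Ritter, K. Infinite-dimensional quadrature and approximation of distributions. *Found. Comput. Math.*, 2009.

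De, A. and Servedio, R. Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*, 2014.

Diakonikolas, I., Kane, D., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

Figueiredo, E., Adams, S., Mohajerin Esfahani, P., and Laurenti, L. Efficient uncertainty propagation with guarantees in Wasserstein distance. arXiv:2506.08689, 2025.

Hsu, D., Sanford, C., Servedio, R., and Vlatakis-Gkaragkounis, E. On the approximation power of two-layer networks of random ReLUs. *COLT*, 2021.

Krieg, D., Novak, E., and Ullrich, M. How many continuous measurements are needed to learn a vector? arXiv preprint, 2024.

Kuang, S. and Lin, X. Exact Gaussian moment matching for residual networks: a second-order method. arXiv:2601.22307, 2026.

Litterer, C. and Lyons, T. High order recombination and an application to cubature on Wiener space. *Ann. Appl. Probab.*, 2012.

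Monchot, P., Coquelin, L., Petit, S. J., Marmin, S., Le Pennec, E., and Fischer, N. Input uncertainty propagation through trained neural networks. *ICML*, 2023.

Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1981.

Raghavan, P. Probabilistic construction of deterministic algorithms. *J. Comput. Syst. Sci.*, 1988.

Sorenson, H. W. and Alspach, D. L. Recursive Bayesian estimation using Gaussian sums. *Automatica*, 1971.

Thompson, A. and McCrory, M. Uncertainty propagation through trained multi-layer perceptrons: exact analytical results. arXiv:2601.16830, 2026.

Wright, O., Nakahira, Y., and Moura, J. An analytic solution to covariance propagation in neural networks. *AISTATS*, 2024.

Wu, W., Lecomte, V., Winer, M., Robinson, G., Hilton, J., and Christiano, P. Estimating the expected output of wide random MLPs more efficiently than sampling. arXiv:2605.05179, 2026.

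## A. Mathematical proofs

### A.1. Upper bound

We prove that Algorithm 1, run at accuracy $\varepsilon$, has error at most $C\varepsilon$. Write $\mathcal A=\mathcal A(\varepsilon)$ and $D=|\mathcal A|$. The set $\mathcal A$ is closed under decreasing a coordinate and involves only the first $r$ coordinates. Hence

$$
r<D,\qquad \sigma\le\varepsilon\sqrt D,\qquad \prod_j(\alpha_j+1)\le D\quad(\alpha\in\mathcal A).
$$

The identity $\sum_\alpha\big(\sum_j\alpha_j/\lambda_j\big)F_\alpha^2=\mathbb E|\nabla f(X)|^2\le L^2$ gives

$$
\sum_{\alpha\notin\mathcal A}F_\alpha^2\le\varepsilon^2. \tag{1}
$$

By the Poincaré inequality, $F$ has variance at most $\sigma^2$ under every $\gamma_y$.

**Lemma A.1.** *For $\alpha\in\mathcal A$ and $n\ge1$, there are Gaussians $G_1,\dots,G_n$ and reals $c_i$ such that*

$$
\sum_i|c_i|\le D^C,\qquad\Big\|H_\alpha-\sum_ic_i\frac{dG_i}{d\gamma}\Big\|_{L^2(\gamma)}\le\frac{D^C}{\sqrt n}.
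$$

*Proof.* Consider one coordinate and a degree $a\ge1$. Let $\varphi_s$ be the density of $\mathcal N(0,s)$, and put $s=1/(a+1)$ and $v=1-s$. Differentiating $\varphi_1=\varphi_v*\varphi_s$ $a$ times gives $H_a=\int g(m)\ell_m\,dm$, where

$$
g(m)=v^{-a/2}H_a(m/\sqrt v)\varphi_v(m),\qquad \ell_m=\varphi_s(\cdot-m)/\varphi_1.
$$

Cramér's inequality $|H_a(x)|\le Ce^{x^2/4}$ yields $|g(m)|\le Ce^{-m^2/(4v)}$. A Gaussian integral gives $\|\ell_m\|^2=(s(2-s))^{-1/2}e^{m^2/(1+v)}$. Since $\frac1{4v}-\frac1{2(1+v)}\ge\frac s8$,

$$
\int|g(m)|\,\|\ell_m\|\,dm\le Cs^{-3/4}\le(a+1)^{C}.
$$

Take the product over the coordinates with $\alpha_j\ge1$. Then $H_\alpha=B\,\mathbb E[\pm\ell/\|\ell\|]$, where $B\le D^C$ and $\pm\ell$ is a random signed Gaussian likelihood ratio. An average of $n$ independent copies has mean squared error at most $B^2/n$, so some realization does. Its coefficients have absolute sum at most $B$, because $\|\ell\|\ge1$. The choice does not depend on $f$. ∎

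**Lemma A.2.** *Using $(2D)^C$ queries with $C\log(2D)$ digits, one can find $p\in\operatorname{span}\{H_\alpha:\alpha\in\mathcal A\}$ with $\|F-p\|_{L^2(\gamma)}\le2\varepsilon$. At the same cost, for any $j\le r$ and $y\in\mathbb R^j$, one can compute $\tilde\rho(y)\ge0$ with $|\tilde\rho(y)-\rho(y)|\le\varepsilon/D$.*

*Proof.* For $\alpha\ne0$, Lemma A.1 and the Cauchy–Schwarz inequality give

$$
\Big|F_\alpha-\sum_ic_i(\mathbb E_{G_i}F-\mathbb E_\gamma F)\Big|\le\sigma D^C/\sqrt n.
$$

So every $F_\alpha$ with $\alpha\in\mathcal A$ can be obtained within $\varepsilon(2D)^{-6}$ at the stated cost. With (1), this proves the first claim.

Let $F^y$ and $p^y$ be the functions of the remaining coordinates. Let $\beta$ range over the elements of $\mathcal A$ supported on those coordinates. The corresponding $H_\beta$ span a space containing $p^y$, so

$$
\rho(y)^2=\Big[\operatorname{Var}F^y-\sum_{\beta\ne0}(F^y_\beta)^2\Big]+\sum_\beta(F^y_\beta-p^y_\beta)^2.
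$$

Estimate the $F^y_\beta$ as above, and the variance within $\varepsilon^2(2D)^{-6}$. Since $|F_\beta^y|\le\sigma$ for $\beta\neq0$, the bracket is known within $\varepsilon^2/(4D^2)$. It is nonnegative, so we may take the positive part of its estimate. The square root of the last sum is known within $\varepsilon/(2D)$. The second claim follows. ∎

We use the Richter–Tchakaloff theorem (see Bayer & Teichmann, 2006). Given a finite positive measure on a set and $k$ integrable functions, some positive measure with at most $k$ atoms in that set has the same $k$ integrals.

*Proof of Theorem 3.1.* **Grids.** Let $\Gamma_n=\{l/(n-|l|):l\in\mathbb Z,\ |l|<n\}$. Rounding $|x|/(1+|x|)$ down to a multiple of $1/n$ shows that

$$
\operatorname{dist}(x,\Gamma_n)\le(1+|x|)^2/n. \tag{2}
$$

Let $Q$ round to the nearest point of $\mathbb E p+\sigma\Gamma_T$. By Gaussian concentration, $(F-\mathbb EF)/\sigma$ has a bounded fourth moment. Thus (2) and $\|F-p\|\le2\varepsilon$ give $\|p-Q(p)\|_{L^2(\gamma)}\le C\varepsilon$.

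**Splitting.** Consider a component $\gamma_y$ and let $z$ be the next coordinate. Let $\bar z$ be the nearest point to $z$ in $\Gamma_n$, with $n=\lceil C\sigma D/\varepsilon\rceil$. On each interval where $\bar z$ is constant, replace the Gaussian measure by at most $2D+1+2T$ atoms that reproduce the integrals of $1,z,\dots,z^{2D}$ and $S(y,z)$. This defines a probability measure $\pi$, and we split $\gamma_y$ into $\int\gamma_{(y,z)}\,d\pi(z)$. The average of $S$ is preserved.

Put $\bar\rho(z)=\|F^{(y,\bar z)}-p^{(y,z)}\|_{L^2}$. Then $|\bar\rho(z)-\rho(y,z)|\le\sigma|z-\bar z|$. On each interval, $\bar\rho^2$ and $(z-\bar z)^2$ are polynomials of degree at most $2D$, so $\pi$ integrates them exactly. The Gaussian average of $\rho(y,z)^2$ is $\rho(y)^2$. By (2),

$$
\|\rho(y,\cdot)\|_{L^2(\pi)}\le\rho(y)+2\sigma\|z-\bar z\|_{L^2}\le\rho(y)+\varepsilon/D.
$$

**Merging.** Apply the Richter–Tchakaloff theorem to the weights and the $2T+1$ functions $(S,\tilde\rho^2)$. The total weight is preserved, since the probabilities in $S$ sum to one.

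**Error.** The quantity $(\sum_iw_i\rho(y_i)^2)^{1/2}$ starts at no more than $2\varepsilon$. It grows by at most $\varepsilon/D$ in a split and $2\varepsilon/D$ in a merge. After $r<D$ rounds it is at most $5\varepsilon$.

At that point $p$ is a constant $p(y_i)$ on each component. The average of $S$ has never changed. So $Q(p(y_i))$, under the weights $w_i$, has the law of $Q(p(\xi))$, and the mean squared rounding error is also the same. Therefore

$$
W_2\Big(P_Y,\sum_iw_i\delta_{p(y_i)}\Big)\le\|F-p\|+2\|p-Q(p)\|\le C\varepsilon.
$$

The Gaussian with the exact moments of $F$ under $\gamma_{y_i}$ is at distance $\rho(y_i)$ from $\delta_{p(y_i)}$. Using the returned moments, with a negative variance replaced by zero, moves it by at most $2\varepsilon$. Convexity of $W_2^2$ gives a total error of at most $C\varepsilon$.

Finally, $r$, $T$ and $n$ are at most $(2D)^C$, and hence so is the number of queries. ∎

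### A.2. Deterministic lower bound

We run the algorithm on a random function $u$. We then replace $u$, outside a small set, by a function with a different law and the same pointwise first two moments. A small correction restores every digit that the algorithm has read.

Let $\omega=L/(C_1\varepsilon)$, where the universal constant $C_1$ is chosen at the end, and let $\Omega=2\sqrt{2\pi}\,\omega$. Put

$$
\mathcal B=\Big\{\beta\in\mathbb N^d\setminus\{0\}:\sum_j\beta_j^2/\lambda_j\le\omega^2\Big\},\qquad m=|\mathcal B|.
$$

Writing each $\alpha_j$ as a sum of four squares gives $D(C_1\varepsilon)\le(m+1)^4$. It therefore suffices to reach a contradiction when

$$
m\ge C_2(Nb)^9 \tag{3}
$$

for a large universal $C_2$. In this section $\|h\|=\max(\sup|h|,\operatorname{Lip}(h)/\Omega)$, so that $\|gh\|\le2\|g\|\|h\|$. We write $G(h)=\int h\,dG$.

**Lemma A.3.** *There are smooth functions $u_\theta(x)$, with $\theta\in\mathbb R^{2m}$, a number $a\in[0.06,0.25]$, and, for each unit vector $e\in\mathbb R^{2m}$, a locally Lipschitz function $B_e:\mathbb R^d\to[0,2]$, such that:*

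1. *$|u_\theta|\le1$ and $\|u_\theta\|\le C$ for all $\theta$.*
2. *For standard Gaussian $\theta$, the law of $u_\theta(x)$ does not depend on $x$. It has mean zero, and $u_\theta(x)=-a$ with probability at least $3/4$.*
3. *The derivative in $\theta$ along $e$ satisfies $|\partial_eu_\theta|+|\nabla_x\partial_eu_\theta|/\Omega\le CB_e$.*
4. *$|\nabla B_e|\le\Omega B_e$ almost everywhere, and $\mathbb EB_e(X)^2\le1/m$.*

*Proof.* Let $t_j=\Phi(x_j/\sqrt{\lambda_j})$, where $\Phi$ is the normal distribution function. Then $t$ is uniform on $[0,1]^d$ when $x=X$. Define

$$
P_\theta(t)=m^{-1/2}\sum_{\beta\in\mathcal B}\big(\theta_{\beta,1}\cos2\pi\beta\cdot t+\theta_{\beta,2}\sin2\pi\beta\cdot t\big).
$$

Let $\tilde\nabla=(\partial_{t_j}/\sqrt{2\pi\lambda_j})_j$. For any function of $t$, $|\nabla_x\cdot|\le|\tilde\nabla\cdot|$. With respect to $\tilde\nabla$, each frequency in $\mathcal B$ has length at most $\Omega/2$. Collect all derivatives in the vector

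$$
J(x)\theta=(\Omega^{-n}\tilde\nabla^nP_\theta(t))_{n\ge0}\in\bigoplus_{n\ge0}(\mathbb R^d)^{\otimes n}.
$$

Differentiation shifts this sequence, so $|\nabla_xJ(x)\theta|\le\Omega|J(x)\theta|$. Orthogonality of the trigonometric system gives $\mathbb E|J(X)e|^2\le\frac1{2m}\sum_n4^{-n}\le\frac1m$. Thus $B_e=|Je|$ satisfies property 4.

A translation of $t$ acts on $\theta$ by a rotation. So, for Gaussian $\theta$, the law of $z=J(x)\theta$ does not depend on $x$. Its first coordinate $z_0$ is standard normal, and $\mathbb E|z|^2\le4/3$. The last bound also gives $B_e\le2$.

Fix smooth functions $\psi,\chi$ with values in $[0,1]$. Let $\psi=1$ on $[1,2]$ and $\psi=0$ outside $[0.7,3]$. Let $\chi=1$ on $[0,20]$ and $\chi=0$ beyond $21$. Set

$$
U(z)=\psi(z_0)\chi(|z|^2),\qquad a=\mathbb EU(z),\qquad u_\theta(x)=U(J(x)\theta)-a.
$$

We have $\mathbb P(U\ne0)\le\mathbb P(z_0>0.7)<1/4$ and $a\ge\mathbb P(1\le z_0\le2)-1/15>0.06$. This proves property 2. The function $U$ has bounded support and bounded first and second derivatives, so properties 1 and 3 follow from the chain rule. ∎

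Let $\Theta=(\theta,\theta')$ be standard Gaussian, and write $u=u_\theta$ and $u'=u_{\theta'}$. The number $s^2=\mathbb Eu(x)^2$ lies in $[3a^2/4,1]$. Let $\eta=c_02^{-b}$, with $c_0\le1$ a universal constant.

**Lemma A.4.** *Fix a constant $C_3$, and assume (3) with $C_2$ large enough in terms of $c_0$ and $C_3$. Let $G_1,\dots,G_N$ be fixed probability measures. With probability at least $1-e^{-C_3Nb}$ over $\Theta$, there is a function $g$ with $\|g\|\le C$ such that*

$$
|G_i(g)-G_i(u)|\le\eta,\qquad|G_i(g^2)-G_i(u^2)|\le\eta\qquad(i\le N),
$$

*and $\mathbb P_X(|g+u'|>a/2)\le0.1$. The bound on $\|g\|$ does not depend on $c_0$, $C_1$ or $C_3$.*

*Proof.* Let $\kappa=c_1(Nb)^{-5/2}$ with $c_1$ small, and put $Z_e=\{B_e\ge\kappa\}$.

**Step 1: freezing the places where the queries concentrate.** For a closed set $Z$, let $K_Z=\{h:\|h\|\le1,\ h=0\text{ on }Z\}$. Define a norm on $\mathbb R^N$ and a potential by

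$$
|y|_Z=\sup_{h\in K_Z}\sum_ky_kG_k(h)+\eta|y|_1,\qquad
\Pi(Z)=\min_{y^1,\dots,y^N}\frac{\prod_i|y^i|_Z}{|\det(y^1,\dots,y^N)|}.
$$

Hadamard's inequality and the standard basis give $\eta^N\le\Pi(Z)\le2^N$. Take a minimizing basis with $|y^i|_Z=1$, and put $\nu_i=\sum_ky^i_kG_k$.

Start with $Z=\emptyset$. Suppose there are an index $i$, a unit vector $e$ and a function $h\in K_Z$ vanishing outside $Z_e$ with $\nu_i(h)>\kappa$. We then replace $Z$ by $Z\cup Z_e$ and recompute the basis.

This lowers the potential. If $h'\in K_{Z\cup Z_e}$, then $h+h'\in K_Z$: at each point one of the two functions vanishes, and both vanish on the boundary of $Z_e$. Hence $|y^i|_{Z\cup Z_e}\le1-\kappa$, while no other norm increases. So $\Pi$ is multiplied by at most $1-\kappa$, and the process stops after at most $N\log(2/\eta)/\kappa$ steps.

Fix the final $Z$ and its basis. For all $i$ and all $h\in K_Z$,

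$$
|\nu_i(h)|\le1,\qquad\text{and}\qquad|\nu_i(h)|\le\kappa\ \text{ if $h$ vanishes outside some $Z_e$.} \tag{4}
$$

By property 4, the $1/\Omega$-neighborhood of $Z_e$ lies in $\{B_e\ge\kappa/3\}$, which has probability at most $9/(m\kappa^2)$. By (3),

$$
\mathbb P\big(\operatorname{dist}(X,Z)\le1/\Omega\big)\le\frac{9N\log(2/\eta)}{m\kappa^3}\le0.1. \tag{5}
$$

**Step 2: dual functions.** The basis maximizes $|\det|$ among unit vectors. By Cramer's rule, its coordinate functionals have dual norm at most one. The dual unit ball is

$$
\{(G_k(h))_k+\eta z:\ h\in K_Z,\ |z|_\infty\le1\},
$$

which is compact by the Arzelà–Ascoli theorem and dominated convergence. So there are $h_j\in K_Z$ and $z^j\in[-1,1]^N$ with

$$
\nu_i(h_j)+\eta\langle y^i,z^j\rangle=\delta_{ij}. \tag{6}
$$

None of these objects depends on $\Theta$.

**Step 3: changing the law.** Let $\phi(x)=\frac\pi2\min(1,\Omega\operatorname{dist}(x,Z))$, with $\phi=\pi/2$ if $Z$ is empty, and put

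$$
v=u\cos\phi-u'\sin\phi.
$$

Then $\|v\|\le C$, $v=u$ on $Z$, and $v=-u'$ outside the neighborhood in (5). For every $x$, $\mathbb Ev(x)=0$ and $\mathbb Ev(x)^2=s^2$. Let $w$ be any of the functions

$$
v-u,\qquad v^2-u^2,\qquad h_jv,\qquad h_j(v^2-s^2). \tag{7}
$$

Each vanishes on $Z$ and has mean zero at every point.

We claim that $\Theta\mapsto\nu_i(w)$ is $C\kappa$-Lipschitz. Let $e$ be a unit direction in $\theta$ or in $\theta'$. Property 3 gives $|\partial_ew|+|\nabla\partial_ew|/\Omega\le CB_e$. Let $\zeta=\min(1,(B_e/\kappa-1)_+)$, so that $|\nabla\zeta|\le2\Omega$ by property 4. The function $\zeta\,\partial_ew$ has norm at most $C$ and vanishes outside $Z_e$. The function $(1-\zeta)\partial_ew$ vanishes where $B_e\ge2\kappa$, so it has norm at most $C\kappa$. Both vanish on $Z$. By (4), $|\nu_i(\partial_ew)|\le C\kappa$, which proves the claim.

Put $R=c_2/N^2$ and $\tau=c_2R$, with $c_2$ small and universal. By Gaussian concentration, all the numbers $\nu_i(w)$ are at most $\tau$ in absolute value, except with probability at most

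$$
8N^2\exp(-c\tau^2/\kappa^2)\le e^{-C_3Nb}.
$$

The last inequality holds when $c_1$ is small enough. We work on this event.

**Step 4: restoring the digits.** For $t,t'\in[-R,R]^N$, put $h=\sum_j(t_j+t'_jv)h_j$ and $g=v+h$. Then $\|h\|\le CNR\le a/2$, and $|\nu_i(h^2)|\le CN^2R^2$ by (4). Expanding and using (6),

$$
\begin{aligned}
\nu_i(g-u)+\eta\Big\langle y^i,\sum_jt_jz^j\Big\rangle&=t_i+E_i,\\
\nu_i(g^2-u^2)+2s^2\eta\Big\langle y^i,\sum_jt'_jz^j\Big\rangle&=2s^2t'_i+E'_i,
\end{aligned}\tag{8}
$$

where

$$
\begin{aligned}
E_i&=\nu_i(v-u)+\sum_jt_j'\nu_i(h_jv),\\
E_i'&=\nu_i(v^2-u^2)+2\sum_jt_j\nu_i(h_jv)+2\sum_jt_j'\nu_i\big(h_j(v^2-s^2)\big)+\nu_i(h^2).
\end{aligned}
$$

Both are continuous in $(t,t')$ and bounded by $\tau+4NR\tau+CN^2R^2$. This is at most $s^2R$ for small $c_2$. By Brouwer's theorem, the map $(t,t')\mapsto(-E,-E'/(2s^2))$ has a fixed point in the cube. There the right sides of (8) vanish. Since the $y^i$ form a basis,

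$$
G_k(g-u)=-\eta\sum_jt_jz^j_k,\qquad G_k(g^2-u^2)=-2s^2\eta\sum_jt'_jz^j_k.
$$

Both are at most $2NR\eta\le\eta$ in absolute value. The last assertion of the lemma follows from (5) and $|h|\le a/2$. ∎

*Proof of Theorem 3.2.* Let $C_4$ bound $\|u\|$ and $\|g\|$, and put $\Lambda=L/(C_4\Omega)$. Then $\Lambda u$ and $\Lambda g$ are $L$-Lipschitz. The ratio $\Lambda/\varepsilon$ is proportional to $C_1$, and we choose $C_1$ so that $\Lambda=200\varepsilon$.

Run the algorithm on $\Lambda u$. Compute each answer from $G(u)$ and $G(u^2)$ rounded to multiples of $\eta$. For $c_0$ small, these answers are admissible for $\Lambda u$, and also for $\Lambda g$ whenever $g$ satisfies the conclusion of Lemma A.4 for the queries made.

As $\theta$ varies, at most $(C/\eta)^{2N}\le e^{CNb}$ answer sequences occur, and hence at most that many lists of queries. Take $C_3$ large. With probability at least $0.9$, Lemma A.4 holds for all these lists at once, including the one actually produced.

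By property 2 and Markov's inequality, $\mathbb P_X(u=-a)\ge0.6$ with probability at least $3/8$. The same holds independently for $u'$. Since $(3/8)^2>0.1$, some $\Theta$ satisfies all three events.

For this $\Theta$, $u(X)=-a$ with probability at least $0.6$, while $g(X)\ge a/2$ with probability at least $0.5$. In any coupling, the two differ by at least $3a/2$ with probability at least $0.1$. The laws of $\Lambda u(X)$ and $\Lambda g(X)$ are therefore at distance at least $\Lambda a/3\ge4\varepsilon$. The algorithm returns the same output for both, a contradiction. ∎

### A.3. Running time for white noise

*Proof of Corollary 3.3.* It suffices to reach accuracy $C\varepsilon$. Let $k=\lfloor L^2/\varepsilon^2\rfloor$ and $M(x)=\mathbb EF(x+\xi)$. Then $\partial^\alpha M(0)=\sqrt{\alpha!}\,F_\alpha$, and the partial derivatives of $M$ of orders $1$ to $k+1$ are bounded by $C_kL$.

Forward differences with step $h=d^{-k}/C_k'$ give each $F_\alpha$, $|\alpha|\le k$, with error at most $C_k(Lh+2^{-b}\varepsilon h^{-k})$. Taking $b=O_k(\log 2d)$, we obtain in polynomial time a polynomial $p$ of degree at most $k$ with $\|F-p\|\le2\varepsilon$.

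De & Servedio (2014) compute $\gamma\{q\ge0\}$ within $\delta$, for any polynomial $q$ of degree $k$, deterministically in time $O_{k,\delta}(1)\operatorname{poly}(d^k)$. The grid of $Q$ has $O_k(1)$ points and diameter $O_k(\varepsilon)$. So a constant $\delta$ gives the law of $Q(p)$ within $\varepsilon$ in $W_2$, and this law is within $C\varepsilon$ of $P_Y$.

For one hidden layer, $M$ is evaluated by the formula $\mathbb E(w\cdot\xi+t)_+=|w|\varphi_1(t/|w|)+t\,\Phi(t/|w|)$. ∎

### A.4. Mixtures close to the input

*Proof of Proposition 3.4.* Let $\hat X\sim\sum_iw_i\mathcal N(x_i,\Sigma_i)$ be coupled with $X$ so that $\mathbb E|X-\hat X|^2\le c^2$. Let $m_i$ and $v_i$ be the mean and variance of $f$ under component $i$. Throughout, $c$ is small and so $d$ is large.

A component with $\operatorname{Tr}\Sigma_i\le d/32$ has at least half its mass within $\sqrt d/4$ of $x_i$. A ball of radius $\sqrt d/2$ has $\gamma$-measure at most $e^{-c'd}$, with $c'$ universal. There are at most $e^{cd}$ centers, and $\mathbb P(|X-\hat X|>\sqrt d/4)\le16c^2/d$. These components therefore have total weight at most $0.01$.

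Since $|X|-\sqrt d$ converges in law to $\mathcal N(0,1/2)$, we have $\mathbb P(f(X)>0.1)\ge0.4$, and so $\mathbb P(f(\hat X)>0)\ge0.35$. The components with $\mathbb P_i(f>0)\ge0.1$ thus have weight at least $0.25$. Also $\mathbb Ef(\hat X)\le2$, so those with $m_i>20$ have weight at most $0.1$. Hence components of total weight at least $0.14$ satisfy

$$
\operatorname{Tr}\Sigma_i>d/32,\qquad\mathbb P_i(f>0)\ge0.1,\qquad m_i\le20.
$$

For such a component, $\operatorname{Var}_i|\hat X|^2\ge2\operatorname{Tr}\Sigma_i^2\ge d/512$. The inequality of Carbery & Wright (2001) states that $\mathbb P(|q|\le\tau\|q\|_{L^2})\le C\sqrt\tau$ for every nonzero quadratic polynomial $q$ of a Gaussian vector. Applied to $|\hat X|^2-(\sqrt d+m_i)^2$, it gives $\mathbb P_i(f>0,\ |f-m_i|\le\tau)\le0.05$ for a universal $\tau>0$. So $v_i\ge0.05\tau^2$.

The law $P_Y$ is supported on $[0,\infty)$. The squared output error is therefore at least $\sum_iw_i\,\mathbb E(m_i+\sqrt{v_i}\,\xi_1)_-^2$, which is bounded below by a positive universal constant. ∎

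### A.5. Randomized lower bound

*Proof of Theorem 3.5.* Constants in this proof may depend on $A$ and $r$. A 1-Lipschitz function of $(\xi_1,\dots,\xi_r)$, multiplied by $L\sqrt{\lambda_r}$, is $L$-Lipschitz in $x$. We may thus assume $d=r$, $\Sigma=I_r$ and $L=1$. Put

$$
q=\lceil\sqrt{Ar}\rceil,\qquad n=\lceil C'N^{1/(r-q+1)}\rceil,\qquad k=\lceil C'nN^{(2A+1)/q}\rceil,\qquad h=\frac1{nk},
$$

with $C'$ large.

**The random function.** Divide $[0,1]^r$ into $n^r$ blocks, and each block into cells of side $h$. For a cell $I$, let $\psi_I(x)=\frac12\operatorname{dist}(x,I^c)\le h/4$. Give each block an independent sign, equal to $+1$ with probability $(1\pm\beta)/2$. The choice of $\pm$ is a hidden fair coin, and $\beta$ is fixed below.

Let the $z_I$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. Let $v_I$ be $z_I$ times the sign of its block. Then $f=\sum_Iv_I\psi_I$ is 1-Lipschitz. Whatever the signs, $v_I$ has conditional mean $0$ and second moment $2$.

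**The answers.** Call a query $G$ *wide* if its covariance has at least $q$ eigenvalues that are at least $n^{-4}$. Projecting on those directions shows that every cell has $G(I)\le(\sqrt r\,hn^2)^q$.

If $G$ is not wide, consider the affine subspace through its mean spanned by its at most $q-1$ large directions. Reveal $f$ on all blocks that meet the $1/n$-neighborhood of this subspace. There are at most $Cn^{q-1}$ of them. Every unrevealed cell then has $G(I)\le\mathbb P(|\xi|>n)$.

In both cases, unrevealed cells satisfy $G(I)\le\delta N^{-2A-1}$, where $\delta$ is as small as we wish if $C'$ is large.

Compute the answer from the true contributions of the revealed cells to $G(f)$ and $G(f^2)$, and the expected contributions $0$ and $2G(\psi_I^2)$ of the others. Given the signs and the past, the unrevealed $z_I$ are independent. So each of the two errors is centered, with variance at most $2\delta N^{-2A-1}$. By Chebyshev's inequality, all $N$ answers are admissible with probability at least $0.99$. An admissible oracle is obtained by answering truthfully whenever this rule fails.

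**The hidden coin is not detected.** The simulated answers reveal at most $V=CNn^{q-1}$ block signs. Take $\beta=c/\sqrt V$. By the chain rule for relative entropy and Pinsker's inequality, the algorithm's views under the two values of the coin are within $0.1$ in total variation. No test guesses the coin with probability above $0.55$.

**The output law detects it.** Let $\Psi=\mathbb E_X(f(X)-h/4)_+$. Only cells with $v_I=2$ contribute, each an amount of order $h^{r+1}$. Given the coin, $\Psi$ therefore has mean $(1\pm\beta)\Psi_0$, with $\Psi_0$ of order $h$. Its standard deviation is at most $Chn^{-r/2}$, since blocks are independent. For $C'$ large, $n^r$ is a large multiple of $V$. So $\Psi$ is within $\beta\Psi_0/2$ of its mean with probability at least $0.99$.

The function $(y-h/4)_+$ is 1-Lipschitz. On the last event, an output with $W_2(P_Y,\hat P)<\beta\Psi_0/2$ would reveal the coin. Hence the error is at least $\beta\Psi_0/2$ with probability at least $0.4$. Some $f$ therefore has expected error at least

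$$
ch\beta\ \ge\ c\,N^{-1/2}\,n^{-(q+3)/2}\,N^{-(2A+1)/q}.
$$

Since $q-1\le r/2$, we have $n\le CN^{2/r}$. Finally, $(q+3)/r+(2A+1)/q\le6\sqrt{A/r}$. ∎
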